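# The Shape of Sharp Identified Sets for Regressions with Interval-Observed and Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially identified regression coefficient is usually summarized by a lower and an upper bound. We ask whether the values in between are compatible with the data when the covariate is incompletely observed and the observation process is unrestricted. In linear regression with one missing covariate, the sharp identified set for the slope can be any nonempty compact set of positive numbers. For probit and logit with exact answers and finitely many brackets, there is a dichotomy. If the brackets are disjoint, the identified set is always connected. If two of them intersect, every such set of slopes occurs again. With $d$ covariates, two brackets produce every nonempty compact subset of $\mathbb R^d$. In contrast, when the outcome is binary and the covariate vector is either observed or missing, the sharp set has a closed form. Its projection onto the slopes is convex and does not depend on the assumed support of the covariates.

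## 1 Introduction

Surveys often record one covariate in several ways. Some respondents give a number, some choose a bracket, and some give no answer. Fankhauser and Peled (2026) characterize what such data reveal about the regression
$$\mathbf E[Y\mid X]=F(\alpha+\beta^\top X)$$
when $X$ is only assumed to lie in the reported interval. They test one parameter value at a time against infinitely many inequalities, and they note that the shape of the resulting set is not known analytically in their main simulation designs. Their empirical results are reported as intervals.

This paper asks: when is the sharp identified set for a slope an interval, and what else can it be? The answer determines how bounds should be read. In Example 1 the bounds on a logit slope are approximately $-0.305$ and $0.305$, yet the data rule out every slope between $-0.15$ and $0.15$. We make three contributions.

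First, we show that in general the set of slopes has no regularity beyond closedness. A single missing covariate in a linear regression can produce any nonempty compact subset of $(0,\infty)$, including a Cantor set. In probit and logit models, exact answers together with two intersecting brackets do the same. Top-coding combined with nonresponse is one such design. The share of incomplete observations can be arbitrarily small, and sets with many components occur on open sets of distributions.

Second, we find the designs in which this cannot happen. For a binary outcome and a scalar covariate, the identified set is connected if no reported interval lies in the interior of another. It is also connected if exact answers are mixed with disjoint brackets. Together with the first contribution, this classifies all finite menus of brackets that allow exact answers.

Third, we solve two cases of the binary model without instruments. If the covariate vector is either observed or missing, sharp bounds on the slopes solve a convex program with two constraints. If a scalar covariate is reported through arbitrary intervals with finite support, two passes through the data decide membership in the sharp set.

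Our work is most closely related to Fankhauser and Peled (2026), whose duality result is our starting point, and to Aucejo, Bugni and Hotz (2017). The latter regard the sharp set with missing covariates as usually too complex to compute, and they construct outer sets. Theorem 2 computes it for binary models without always-observed controls. Horowitz and Manski (2000) bound response probabilities with missing covariates, but impose no regression model. Botosaru, Loh and Muris (2026) give a general computational method that covers interval-censored covariates and does not require a convex identified set.

Existing results on shape concern other models. The identified set is convex for best linear prediction with interval outcomes (Beresteanu and Molinari, 2008), and for monotone-index regression under the monotonicity and mean-independence assumptions of Manski and Tamer (2002). For best linear prediction with incomplete covariates it can be nonconvex. Under a rank condition, however, it is a continuous image of a convex set, and hence connected (Beresteanu, Molchanov and Molinari, 2011; Dunias, 2026). The gaps found here thus come from conditioning on the latent covariate. Disconnected identified sets also arise with misclassification (Molinari, 2008) and omitted variables (Masten and Poirier, 2026). Our realization theorems are in the spirit of Datta's (2003) universality theorem for Nash equilibria.

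The paper is organized as follows. Section 2 states the identification results, Section 3 discusses implementation, and Section 4 concludes. Proofs are in the appendices.

**Notation.** We write $u^+=\max\{u,0\}$ and $u^-=(-u)^+$. The continuous functions on $\mathcal X$ are denoted by $C(\mathcal X)$, the $j$th unit vector by $e_j$, and the point mass at $x$ by $\delta_x$. The empty set counts as connected.

## 2 Identification

### 2.1 Setting and Main Result

Let $\mathcal X\subset\mathbb R^d$ be a compact rectangle. We observe a bounded outcome $Y$ and a *report* $D=[X_l,X_u]\subseteq\mathcal X$, with joint law $P$. The report is *exact* if $D$ is a point, and the covariate is *missing* if $D=\mathcal X$. A *completion* is a law of $(Y,X,D)$ with marginal $P$ under which $X\in D$ almost surely.

For $\theta=(\alpha,\beta)\in\mathbb R^{1+d}$, let $f_\theta(x)=F(\alpha+\beta^\top x)$. The sharp identified set and its projection onto the slopes are
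$$\Theta_I^*(P)=\{\theta:\ \mathbf E[Y\mid X]=f_\theta(X)\text{ a.s. under some completion}\},$$
$$B(P)=\{\beta:\ (\alpha,\beta)\in\Theta_I^*(P)\text{ for some }\alpha\}.$$
Neither depends on the total mass of $P$, so we also use unnormalized measures. In the *linear model*, $F$ is the identity. The *binary model* is defined by the following assumption, which covers probit and logit.

**Assumption 1.** *$Y\in\{0,1\}$, and $F$ is a twice continuously differentiable distribution function with $F'>0$ such that $\log F$ and $\log(1-F)$ are concave.*

The first lemma is Theorem 1 of Fankhauser and Peled (2026), written with continuous directions.

**Lemma 1.** *In either model, $\theta\in\Theta_I^*(P)$ if and only if*
$$\mathbf E\Big[\max_{x\in D}u(x)\{Y-f_\theta(x)\}\Big]\ge0\qquad\text{for all }u\in C(\mathcal X).$$

It follows that $\Theta_I^*(P)$ is closed. Moreover, $\mathbf E[Y]=\mathbf E[f_\theta(X)]$ implies that its elements satisfy
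$$|\alpha-F^{-1}(\mathbf E[Y])|\le\max_{x\in\mathcal X}|\beta^\top x|.\tag{1}$$

For $d=1$, a *menu* $\mathcal M$ is a nonempty finite set of nondegenerate closed subintervals of $\mathcal X$, called *brackets*. Nonresponse is the bracket $\mathcal X$. We say that $P$ *follows* $\mathcal M$ if almost every report is exact or belongs to $\mathcal M$.

**Theorem 1.** *Let $d=1$ and let $\mathcal M$ be a menu.*

*(a) In the binary model with pairwise disjoint brackets, $\Theta_I^*(P)$ is connected and $B(P)$ is an interval for every $P$ that follows $\mathcal M$.*

*(b) Consider the binary model with two distinct brackets that intersect, or the linear model with any menu. For every nonempty compact $K\subset(0,\infty)$, some $P$ that follows $\mathcal M$ has $B(P)=K$. The probability of an inexact report can be made arbitrarily small.*

Replacing $Y$ by $1-Y$, and $F(t)$ by $1-F(-t)$ in the binary model, gives the same statement for $K\subset(-\infty,0)$. Since $K$ is nonempty, each law in part (b) is generated by a correctly specified regression. A gap can also separate positive from negative slopes.

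**Example 1.** Consider logit with $\mathcal X=[-2,2]$ and the following population.

| Report | Share | Outcome |
|---|---|---|
| $[-2,-1]$ | 10% | $Y=0$ |
| $[1,2]$ | 10% | $Y=0$ |
| missing | 19% | $Y=1$ |
| exactly $0$ | 61% | $Y=1$ for half |

No further unit with $Y=0$ can be located at $x=0$, so $\alpha\ge0$. A unit with $Y=0$ located at $x$ must be accompanied by $e^{\alpha+\beta x}$ units with $Y=1$. The two brackets therefore need a mass of at least $0.1(e^{-2|\beta|}+e^{|\beta|})$ nonrespondents, and only $0.19$ is available.

Conversely, set $\alpha=0$. Moving the bracketed units varies the required mass continuously from this minimum up to $0.1(e^{-|\beta|}+e^{2|\beta|})\ge0.2$. Hence
$$B(P)=\{\beta:\ e^{-2|\beta|}+e^{|\beta|}\le1.9\}\approx[-0.305,-0.159]\cup[0.159,0.305].$$
The data show that the covariate matters, but they do not reveal the sign of its effect.

### 2.2 Connected Identified Sets

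In the binary model, call units with $Y=1$ *successes* and the others *failures*. Define the odds $\rho=F/(1-F)$ and their reciprocal $\sigma=1/\rho$. Since $\rho=e^{-\log(1-F)}-1$ and $\sigma=e^{-\log F}-1$, Assumption 1 gives $\rho''>0$ and $\sigma''>0$. Write $\rho_\theta(x)=\rho(\alpha+\beta^\top x)$ and $\sigma_\theta=1/\rho_\theta$.

For a completion, let $M_y$ be the measure $\Pr(Y=y,X\in\cdot)$. The model holds if and only if
$$M_1=\rho_\theta M_0.\tag{2}$$
Replacing $u$ by $u/(1-f_\theta)$ turns the inequalities of Lemma 1 into
$$h_\theta(u)\equiv\mathbf E\big[Y\max_Du\big]-\mathbf E\big[(1-Y)\min_D\rho_\theta u\big]\ge0 .$$
Call $\theta$ *too high* if $h_\theta(u)<0$ for some continuous $u\ge0$. Call it *too low* if $h_\theta(-v)<0$ for some continuous $v\ge0$.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) $h_\theta(u)=h_\theta(u^+)+h_\theta(-u^-)$. Hence $\theta\in\Theta_I^*(P)$ if and only if $\theta$ is neither too high nor too low.*

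*(b) Let $\theta'\in\Theta_I^*(P)$ and $u,v\ge0$. If $h_\theta(u)<0$, then $f_{\theta'}<f_\theta$ somewhere on $\{u>0\}$. If $h_\theta(-v)<0$, then $f_{\theta'}>f_\theta$ somewhere on $\{v>0\}$.*

*(c) If $\theta_1,\theta_2\in\Theta_I^*(P)$ and $f_{\theta_1}\le f_\theta\le f_{\theta_2}$ on $\mathcal X$, then $\theta\in\Theta_I^*(P)$.*

Part (a) is an analogue of the linking property of bipartite matchings (Mendelsohn and Dulmage, 1958). It holds because the sign of a unit's residual does not depend on where the unit is located.

Now suppose that the covariate vector is either observed or missing. Let $\mu=P(X\in\cdot,\text{ observed})$, let $p(x)=P(Y=1\mid X=x,\text{ observed})$, and let $m_y=P(Y=y,\text{ missing})$. Define
$$N_1(\theta)=\int\{(1-p)\rho_\theta-p\}^+\,d\mu,\qquad N_0(\theta)=\int\{p\,\sigma_\theta-(1-p)\}^+\,d\mu .$$
These are the masses of successes and failures that must be added to the complete cases for $\theta$ to fit them.

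**Theorem 2.** *Let Assumption 1 hold, let $d\ge1$ and $0<P(Y=1)<1$, and let every report be exact or equal to $\mathcal X$.*

*(a) $\theta\in\Theta_I^*(P)$ if and only if $N_0(\theta)\le m_0$ and*
$$\{m_0-N_0(\theta)\}\min_{\mathcal X}\rho_\theta\ \le\ m_1-N_1(\theta)\ \le\ \{m_0-N_0(\theta)\}\max_{\mathcal X}\rho_\theta .$$

*(b) The sharp set of slopes is*
$$B(P)=\{\beta:\ N_0(\alpha,\beta)\le m_0\text{ and }N_1(\alpha,\beta)\le m_1\text{ for some }\alpha\}.$$
*It is convex and does not depend on $\mathcal X$.*

The two-sided condition in (a) ensures that leftover nonrespondents can be placed somewhere. It drops out in (b) because it can always be met by adjusting the intercept.

**Theorem 3.** *Let Assumption 1 hold and let $d=1$. Suppose that either*

*(i) almost every report belongs to a family $\mathcal D$ of intervals, none of which lies in the interior of another, or*

*(ii) $P$ follows a menu of pairwise disjoint brackets.*

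*Then $\Theta_I^*(P)$ is connected. In particular, the identified set of every continuous scalar function of $\theta$ is an interval.*

Interiors are taken in $\mathbb R$. Case (i) covers partitions into brackets, as well as overlapping intervals of equal width.

The proof is in Appendix B, and we outline it here for case (i). If a slope is excluded, some line with that slope is both too high and too low. The two directions that certify this can be chosen so that the support of one lies to the left of the support of the other. Every admissible line must then cross the excluded line in the same direction. All admissible slopes therefore lie on one side of the excluded one.

**Remark 1.** If a control with finitely many values has its own intercept at each value, $B(P)$ is the intersection of the slope sets of the groups. The convexity of $B(P)$ in Theorems 2 and 3 is then preserved. It can fail for a control $Z\in\{-1,0,1\}$ that enters linearly. In a logit model, let $X=0$ be observed with even odds at $Z=\pm1$, which forces the index to be $\beta X$. At $Z=0$, let all successes be observed, half at $X=-1$ and half at $X=1$. Let all failures there be missing and $\cosh(1)$ times as numerous. Then (2) gives $\beta\in\{-1,1\}$.

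### 2.3 Arbitrary Identified Sets

**Theorem 4.** *Consider the linear model with $d=1$ and nondegenerate $\mathcal X$. For every nonempty compact $K\subset(0,\infty)$ there is a law $P$ with $B(P)=K$ under which $X$ is either missing or observed at one of three points. The probability of a missing value can be made arbitrarily small.*

The proof is in Appendix C. We arrange that the conditional means at the three points form a convex sequence under every completion. They are collinear only if the nonrespondents with positive outcomes are divided between two of the points at particular thresholds. These thresholds correspond to the elements of $K$. If $K$ has two elements, three outcome values suffice.

**Theorem 5.** *Let Assumption 1 hold and let $d\ge1$. Let $I,J\subseteq\mathcal X$ be closed rectangles with $[-\ell,0]^d\subseteq I$ and $[0,\ell]^d\subseteq J\subseteq[0,\infty)^d$ for some $\ell>0$. Let $K\subset\mathbb R^d$ be nonempty and compact, and suppose that $I\cap J=\{0\}$ or $K\subset(0,\infty)^d$. Then there is a law $P$ with $B(P)=K$ under which every report is exact, $I$, or $J$. The probability of an inexact report can be made arbitrarily small.*

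In particular, exact answers and the two brackets $[-1,0]^d$ and $[0,1]^d$ generate every nonempty compact subset of $\mathbb R^d$.

The proof is in Appendix D. The two brackets bound the intercept from above by a strictly convex function of the slopes. The exact answers bound it from below by a supremum of affine functions, which we are free to choose. We choose it so that the two bounds are compatible exactly on $K$.

Producing a prescribed set requires a carefully chosen law. Producing gaps does not.

**Corollary 1.** *In the setting of Theorem 1(b), suppose that $\mathcal X\in\mathcal M$, and let $k\ge2$. Among the laws with outcomes in a suitable compact set, which is $\{0,1\}$ in the binary model, there is a total-variation ball on which $B(P)$ has at least $k$ connected components. Its center follows $\mathcal M$.*

## 3 Implementation

### 3.1 Exact Computation for Binary Outcomes

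Under Theorem 2, the sharp bounds on $c^\top\beta$ are the minimum and maximum of $c^\top\beta$, possibly infinite, subject to the convex constraints $N_0(\theta)\le m_0$ and $N_1(\theta)\le m_1$.

For a scalar covariate with arbitrary reports, Lemma 2 leads to a different algorithm. Suppose that $P$ consists of $n$ *types*, each with an outcome, an interval, and a mass. Reflecting $X$ if necessary, let $\beta\ge0$. The *right sweep* repeats the following steps until no type remains.

1. Select a type with the smallest right endpoint, say $x$.
2. Pair it at $x$ with types of the opposite outcome whose intervals contain $x$, using $\rho_\theta(x)$ successes per failure. Take the partners in increasing order of right endpoint, until the selected type or the partners run out.
3. If the selected type consists of successes and some of its mass is left, reject. Otherwise remove it, together with the mass paired with it.

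The *left sweep* is the right sweep applied to $(1-Y,-X)$, with odds $x\mapsto\sigma_\theta(-x)$. The ordering rule is that of Glover (1967) for matching in convex bipartite graphs.

**Proposition 1.** *Under Assumption 1, $\theta\in\Theta_I^*(P)$ if and only if neither sweep rejects. The sweeps take $O(n\log n)$ operations.*

### 3.2 Directions and Reporting

The identity in Lemma 2(a) holds observation by observation, and also for step functions. With a scalar covariate and an observed binary outcome, each single-sign-change inequality in the fixed direction bank of Fankhauser and Peled (2026) is therefore the sum of two of their block inequalities. It may affect power, but it does not tighten the population outer set.

In their application, the basic price-list intervals satisfy Theorem 3(i). Without controls, the identified set for the marginal effect is thus an interval. The wider intervals assigned to inconsistent respondents can contain other reports in their interior, and the guarantee then no longer applies. We make no claim that those data exhibit a gap, and the consistency and coverage theorems of that paper do not rely on connectedness. In such designs, however, reporting only endpoints can discard information, and a local search can miss entire components.

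## 4 Conclusion

Whether two bounds describe a partially identified slope depends on the outcome and on the questionnaire. With a binary outcome and a scalar covariate, they do so under non-nested reports, and under exact answers mixed with disjoint brackets. Two intersecting brackets together with exact answers remove this guarantee entirely, as does a single bracket in linear regression.

Some questions remain. We have taken the outcome to be observed. For the linear model, we have realized only sets that lie on one side of zero. Finally, our results concern identification, and inference based on the two constraints of Theorem 2 is left for future work.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

The completions form a convex and weakly compact set. Map each completion to the functional $u\mapsto\mathbf E[u(X)\{Y-f_\theta(X)\}]$. The image is convex and weak\* compact in the dual of $C(\mathcal X)$, and it contains zero exactly when $\theta\in\Theta_I^*(P)$. By separation, it contains zero if and only if its support function is nonnegative on $C(\mathcal X)$. A measurable choice of maximizer in $D$ shows that this support function is the stated expectation. ∎

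### A.2 Proof of Lemma 2

For continuous $w$ we have $\max_Dw=\max_Dw^++\max_D(-w^-)$. Indeed, if $\max_Dw\ge0$, the first term equals $\max_Dw$ and the second is zero. Otherwise $w=-w^-$ on $D$. Applying this to $w=u$ and $w=-\rho_\theta u$ proves (a).

For (b), suppose that $f_{\theta'}\ge f_\theta$ on $\{u>0\}$. Then $h_{\theta'}(u)\le h_\theta(u)<0$, which contradicts Lemma 1. The claim for $v$ is symmetric.

In (c), part (b) with $\theta'=\theta_2$ shows that $\theta$ is not too high. With $\theta'=\theta_1$ it shows that $\theta$ is not too low. ∎

### A.3 Proof of Theorem 2

(a) A completion amounts to measures $S_1,S_0$ on $\mathcal X$, with masses $m_1,m_0$, that locate the missing successes and failures. Let $r=(1-p)\rho_\theta-p$. Equation (2) reads $S_1-\rho_\theta S_0=r\mu$. By minimality of the Jordan decomposition, its nonnegative solutions are
$$S_1=r^+\mu+\rho_\theta\lambda,\qquad S_0=\sigma_\theta r^-\mu+\lambda,$$
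where $\lambda$ is any finite nonnegative measure. The mass constraints become
$$\lambda(\mathcal X)=m_0-N_0(\theta),\qquad\int\rho_\theta\,d\lambda=m_1-N_1(\theta).$$
Such a $\lambda$ exists exactly under the stated conditions.

(b) The inclusion "$\subseteq$" follows from (a). For the converse, fix $\beta$ and suppose that $A=\{\alpha:N_0\le m_0,\ N_1\le m_1\}$ is nonempty. Both $N_0$ and $N_1$ are continuous in $\alpha$, the first nonincreasing and the second nondecreasing. Thus $A$ is a closed interval. Fix $x_0\in\mathcal X$ and define
$$\psi(\alpha)=m_1-N_1(\theta)-\rho_\theta(x_0)\{m_0-N_0(\theta)\}.$$

If $A$ has a largest element, then $N_1=m_1$ there, so $\psi\le0$ at that point. If it has none, $N_1$ stays bounded as $\alpha\to\infty$, which forces $p=1$ almost everywhere. In that case $m_0=P(Y=0)>0$ and $N_0\to0$, so $\psi\to-\infty$.

Similarly, if $A$ has a smallest element, then $N_0=m_0$ and $\psi\ge0$ there. If it has none, then $p=0$ almost everywhere and $\psi\to m_1>0$ as $\alpha\to-\infty$.

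Hence $\psi$ vanishes at some $\alpha\in A$, and $(\alpha,\beta)\in\Theta_I^*(P)$ by (a). Finally, $N_0$ and $N_1$ are convex in $\theta$ because $\rho$ and $\sigma$ are convex. Therefore $B(P)$ is the projection of a convex set whose definition does not involve $\mathcal X$. ∎

### A.4 Proof of Theorem 1

Part (a) is Theorem 3(ii). The linear case of (b) is Theorem 4, with one bracket in place of $\mathcal X$.

In the binary case, take two distinct brackets that intersect. If their left endpoints differ, translate $X$ so that the larger one is zero, and apply Theorem 5. Otherwise their right endpoints differ. Replace $(Y,X)$ by $(1-Y,-X)$ and $F(t)$ by $1-F(-t)$. This preserves Assumption 1 and the slope, and it leads back to the first case. ∎

## B Proof of Theorem 3

We may assume that $\Theta_I^*(P)\ne\emptyset$, so that $0<\mathbf E[Y]<1$.

It suffices to show that $B(P)$ is an interval. To see this, suppose that $\Theta_I^*(P)$ is the union of two disjoint nonempty closed sets. By Lemma 2(c), the admissible intercepts for a given slope form an interval, so the two sets have disjoint projections. These projections are closed by (1), and they would disconnect $B(P)$.

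### B.1 Non-nested reports

Fix $\beta\notin B(P)$. We show that $B(P)$ lies on one side of $\beta$.

*Step 1: a line that is both too high and too low.* The set of $\alpha$ for which $(\alpha,\beta)$ is too high is open, and so is the set for which it is too low. By Lemma 2(a), the two sets cover $\mathbb R$. Both are nonempty, as one sees from $u=v=1$ and $\alpha\to\pm\infty$. They therefore intersect. Fix $\theta=(\alpha,\beta)$ and $u_0,v_0\ge0$ with $h(u_0)<0$ and $h(-v_0)<0$, where $h=h_\theta$.

*Step 2: disjoint supports.* For $t\in[0,1]$, let $w_t=tu_0-(1-t)v_0$. Convexity of $h$ gives $h(w_t)<0$. By Lemma 2(a), the relatively open sets
$$\{t:h(w_t^+)<0\}\quad\text{and}\quad\{t:h(-w_t^-)<0\}$$
cover $[0,1]$. The first contains $1$ and the second contains $0$, so they share a point $t$. For small $\varepsilon>0$, the functions $u=(w_t-\varepsilon)^+$ and $v=(-w_t-\varepsilon)^+$ have disjoint compact supports and satisfy $h(u)<0$ and $h(-v)<0$. Call any pair of nonnegative continuous functions with these properties a *certificate*.

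*Step 3: ordered supports.* The supports of a certificate are nonempty and a positive distance apart. Their union thus splits into finitely many consecutive blocks, which belong alternately to $u$ and $v$. Choose a certificate with the fewest blocks, and suppose that it has at least three.

Assume that the second block belongs to $v$. The other case is identical with the roles of $u$ and $v$ exchanged. Write $v=v'+v''$, where $v'$ is the part of $v$ on the second block. Write $u=u'+u''$ for the parts of $u$ to the left and to the right of that block.

Suppose first that no member of $\mathcal D$ lies in $\{v'>0\}$. An interval on which $v>0$ lies within one block, so $\min_Dv''=\min_Dv$ for every $D\in\mathcal D$. Also $\max_D\rho_\theta v''\le\max_D\rho_\theta v$. Hence $h(-v'')\le h(-v)<0$, and $(u,v'')$ is a certificate with fewer blocks.

Suppose instead that some $D_0\in\mathcal D$ lies in $\{v'>0\}$. An interval that meets the supports of both $u'$ and $u''$ contains $D_0$ in its interior, so it is not in $\mathcal D$. Hence $h(u)=h(u')+h(u'')$. One of these terms is negative, and we again obtain a certificate with fewer blocks.

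There are therefore exactly two blocks.

*Step 4: conclusion.* Let $\theta'\in\Theta_I^*(P)$. By Lemma 2(b), the function $(\alpha'-\alpha)+(\beta'-\beta)x$ is negative somewhere on the support of $u$ and positive somewhere on the support of $v$. The order of the two supports thus determines the sign of $\beta'-\beta$, which is the same for every $\theta'$.

### B.2 Disjoint brackets

Let $\theta_1,\theta_2\in\Theta_I^*(P)$ and $\beta_1<\beta<\beta_2$. Outside the brackets, all completions agree. Exact reports there must therefore satisfy $f_{\theta_1}(X)=f_{\theta_2}(X)$ almost surely, so they are concentrated at one point at most.

We can thus write $P=\sum_kP_k$, a finite sum of nonzero measures, where the reports of $P_k$ lie in $J_k$. The sets $J_k$ are pairwise disjoint, and each is a bracket or that single point. By (2), $\Theta_I^*(P)=\bigcap_k\Theta_I^*(P_k)$.

Let $A_k=\{\alpha:(\alpha,\beta)\in\Theta_I^*(P_k)\}$. This is a compact interval by Lemma 2(c) and (1). It is nonempty by Theorem 2(b) with $\mathcal X=J_k$, or trivially if $J_k$ is a point.

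If the $A_k$ have no common point, there are $j,k$ and $\alpha$ with $\max A_k<\alpha<\min A_j$. Let $\theta=(\alpha,\beta)$ and $i\in\{1,2\}$. If $f_{\theta_i}\ge f_\theta$ throughout $J_k$, Lemma 2(c) applied to $P_k$ would give $\alpha\in A_k$. Hence $f_{\theta_i}<f_\theta$ somewhere on $J_k$. Likewise $f_{\theta_i}>f_\theta$ somewhere on $J_j$. Since $J_k$ and $J_j$ are disjoint intervals, $\beta_1-\beta$ and $\beta_2-\beta$ have the same sign, a contradiction. Thus $\beta\in B(P)$. ∎

## C Proof of Theorem 4

### C.1 Construction

After an increasing affine change of $X$ and a rescaling of $Y$, we may assume that $\mathcal X=[-1,1]$ and $K\subset(0,1/2)$. Choose $1<z_0<z_1<3$ and $\bar y$ such that
$$K\subset\Big(\frac{z_0-1}{z_0+1},\frac{z_1-1}{z_1+1}\Big),\qquad1<\bar y<\frac{2z_0}{1+z_0}.$$
For $T>9$ and $s\in[z_0^2,z_1^2]$, write $z=\sqrt s$ and define
$$a(s)=1+\frac{1+2z-z^2}{2T},\quad g(s)=\frac{1+z}{2a(s)},\quad G(s)=\frac{(1+z)^2}{2a(s)},\quad b(s)=a(s)\frac{z-1}{z+1}.$$
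Direct calculation gives
$$a(s)\{T-G(s)\}=T-s.\tag{3}$$

As $T\to\infty$, $a\to1$ in $C^2$, so $G\to(1+\sqrt s)^2/2$ in $C^2$. The limit has derivative $(1+1/z)/2$ and a negative second derivative. For all large $T$, therefore:

- $G''<0$ and $1/2<G'<1/\bar y$;
- $g'>0$, $\min g>1$, and $\max g<\min G$;
- $b'>0$, and the range of $b$ contains $K$;
- $0<T/(T-\max G)<\bar y$.

Let $\Sigma=b^{-1}(K)$, $s_0=\min\Sigma$, and $s_1=\max\Sigma$. On $[s_0,s_1]$, let $\widetilde G$ equal $G$ on $\Sigma$ and be affine on the closure of each gap of $\Sigma$. Then $\widetilde G$ is concave, its slopes lie in the range of $G'$, and $\widetilde G<G$ off $\Sigma$.

The population has total mass $T$ and consists of five groups. The total outcome of a group is its mass times its mean outcome.

| Group | Mass | Total outcome |
|---|---|---|
| observed at $-1$ | $g(s_0)$ | $1$ |
| observed at $0$ | $T-G(s_1)$ | $T-s_1$ |
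| observed at $1$ | $G(s_0)-g(s_1)$ | $s_0$ |
| missing, *low* | $g(s_1)-g(s_0)$ | $0$ |
| missing, *high* | $G(s_1)-G(s_0)$ | $s_1-s_0$ |

The outcome is constant within each of the first four groups. The high units are indexed by $r\in[s_0,s_1]$, with mass $\widetilde G'(r)\,dr$ and outcome $1/\widetilde G'(r)\in(\bar y,2)$. The share of missing values is $O(1/T)$.

### C.2 Verification

For a completion, let $y_-,y_0,y_+$ be the mean outcomes at $-1,0,1$. The linear model requires
$$\Delta\equiv y_-+y_+-2y_0=0 .$$
Call a completion *reduced* if all low units are at $\pm1$ and all high units are at $0$ or $1$.

*Reduced completions have $\Delta\ge0$.* Let $s\in[s_0,s_1]$ be the total outcome at $x=1$, and let $n_\pm$ be the masses at $\pm1$. If a fraction $\phi(r)$ of the high units with index $r$ is at $1$, then $\int\phi=s-s_0$. Because $\widetilde G'$ is nonincreasing,
$$n_-+n_+=G(s_0)+\int\phi\,\widetilde G'\le\widetilde G(s)\le G(s).$$
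The Cauchy–Schwarz inequality and (3) now give
$$y_-+y_+=\frac1{n_-}+\frac{s}{n_+}\ge\frac{(1+z)^2}{n_-+n_+}\ge2a(s),\qquad y_0=\frac{T-s}{T-n_--n_+}\le a(s).$$
Thus $\Delta\ge0$, with equality if and only if $n_-+n_+=G(s)$ and $n_+=zn_-$. In that case $s\in\Sigma$ and $n_-=g(s)$, and the slope is $y_0-y_-=a(s)-1/g(s)=b(s)\in K$.

*Other completions have $\Delta>0$.* First move all low units that are not at $\pm1$ to $-1$. If any mass moves, $y_-$ falls strictly and $y_0$ does not fall.

Next move all high units that are not at $0$ or $1$ to $0$. Every completion has $y_0\le T/(T-\max G)<\bar y$, so $y_0$ rises strictly if any mass moves. The units that remain at $-1$ have mean at most $1/g(s_0)<1$, so $y_-$ does not rise.

Neither step changes $y_+$. We have reached a reduced completion with a strictly smaller $\Delta$, so the original one had $\Delta>0$. This proves $B(P)\subseteq K$.

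*Every slope in $K$ is attained.* Let $s\in\Sigma$. Place the high units with $r\le s$ at $1$ and the others at $0$. Place low units of mass $g(s)-g(s_0)$ at $-1$ and the others at $1$. Then $n_-=g(s)$ and $n_-+n_+=G(s)$, so $\Delta=0$. Since $X$ takes only these three values, the model holds with slope $b(s)$. ∎

The observed groups enter only through their masses and totals. Their outcomes can therefore be taken in $\{0,M\}$ for a large $M$. If $K$ has two elements, the high units share one outcome, so $Y$ takes three values.

## D Proof of Theorem 5

### D.1 Construction

Let $R=1+\max_{b\in K}\|b\|_1$ and $W=\{\beta:\|\beta\|_1\le R\}$. Choose $\kappa\in(0,1)$. If $K\subset(0,\infty)^d$, also require $\kappa<b_j$ for all $b\in K$ and all $j$. Fix $m>\max_W\sum_j\sigma(\ell\beta_j)$. For small $c>0$, the function
$$\tau_0(\beta)=-c\,\rho(0)\Big\{m-\sum_j\sigma(\ell\beta_j)\Big\}$$
satisfies
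$$-\kappa<\tau_0<0,\qquad\|\nabla\tau_0\|_\infty<1,\qquad\nabla^2\tau_0\text{ positive definite}\qquad\text{on }W.\tag{4}$$
Fix such a $c$.

Let $\zeta$ be uniform on $[-1,1]^d$, and let $\mathbf 1$ be the vector of ones. For $0<\eta\le\ell/3$, the point $x(\zeta)=\eta(\zeta-2\cdot\mathbf 1)$ is uniform on the cube $C=[-3\eta,-\eta]^d\subset I\setminus J$. Parametrize the intercept by $t$ through $\alpha=\eta(t+2\beta^\top\mathbf 1)$, so that
$$\alpha+\beta^\top x(\zeta)=\eta(t+\beta^\top\zeta).$$
With $q=1/\{\eta\rho'(0)\}$, define
$$\Lambda(t,\beta)=m-\sum_j\sigma(\alpha+\ell\beta_j),\qquad L(t,\beta)=q\big\{\rho(0)-\mathbf E\rho\big(\eta(t+\beta^\top\zeta)\big)\big\},$$
$$\Phi(t,\beta)=c\,\rho(\alpha)\Lambda(t,\beta)-L(t,\beta).$$

As $\eta\to0$, we have $L\to-t$ and $\Phi\to t-\tau_0(\beta)$ in $C^2$ on compact sets. Hence, for all small $\eta$, we have $\Lambda>0$ and $\partial_t\Phi>0$ on $[-1,0]\times W$, and $\Phi(-1,\beta)<0<\Phi(0,\beta)$ on $W$. By the implicit function theorem, the zero set of $\Phi$ in this region is the graph of a function $\tau$ that converges to $\tau_0$ in $C^2$. Fix $\eta$ so small that $\tau$ also satisfies (4), and put
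$$g(\zeta)=\min_{b\in K}\{\tau(b)+b^\top\zeta\}.$$

The population consists of:

1. exactly observed failures of mass $q$, uniform on $C$;
2. exactly observed successes on $C$, with density $\rho(\eta g(\zeta))$ at $x(\zeta)$ relative to group 1;
3. exactly observed successes of mass $c$ at each of $\ell e_1,\dots,\ell e_d$;
4. failures of mass $cm$ who report $J$;
5. successes of mass $q\{\rho(0)-\mathbf E\rho(\eta g(\zeta))\}$ who report $I$.

For any $b\in K$, the last mass is at least $L(\tau(b),b)$, which is positive because $\Phi=0$ and $\Lambda>0$ there. Since $|g|\le R$, it stays bounded as $\eta\to0$, while $q\to\infty$. The share of inexact reports can thus be made arbitrarily small.

### D.2 Verification

*$B(P)\subseteq K$.* Let $\theta\in\Theta_I^*(P)$, and take a completion that satisfies (2). The only failures on $C$ are those of group 1. The successes on $C$ include group 2, so (2) and continuity give
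$$t+\beta^\top\zeta\ge g(\zeta)\qquad\text{for all }\zeta\in[-1,1]^d.\tag{5}$$
By (2), the part of group 5 located on $C$ has mass $q\,\mathbf E[\rho(\eta(t+\beta^\top\zeta))-\rho(\eta g(\zeta))]$. Let $S$ be the measure that locates the rest of group 5. Its mass is $L(t,\beta)$. It is carried by $I\cap J$, because there are no failures outside $C\cup J$. On $J$, equation (2) says $M_0=\sigma_\theta\,(S+c\sum_j\delta_{\ell e_j})$. Taking total masses gives
$$\int\sigma_\theta\,dS=c\,\Lambda(t,\beta).\tag{6}$$

We next locate $(t,\beta)$. Convexity of $\rho$ gives $0\le L\le-t$, so $t\le0$. Setting $\zeta=0$ in (5) gives $t>-1$. Setting $\zeta_j=-\operatorname{sgn}\beta_j$ gives $-\|\beta\|_1\ge g(\zeta)\ge-R$. Thus $(t,\beta)\in[-1,0]\times W$. If $K\subset(0,\infty)^d$, setting $\zeta=e_j$ also gives $\beta_j\ge g(e_j)>0$.

Under either hypothesis of the theorem, therefore, $\sigma_\theta\le\sigma(\alpha)$ on $I\cap J$. Equation (6) yields $c\Lambda\le\sigma(\alpha)L$. This is $\Phi(t,\beta)\le0$, and hence $t\le\tau(\beta)$.

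Finally, set $\zeta=-\nabla\tau(\beta)$ in (5), which (4) permits. For some $b\in K$ we obtain
$$\tau(b)\le\tau(\beta)+\nabla\tau(\beta)^\top(b-\beta).$$
Strict convexity of $\tau$ on $W$ forces $\beta=b\in K$.

*$K\subseteq B(P)$.* Let $\beta\in K$ and $t=\tau(\beta)$. Then (5) holds, so we can place members of group 5 on $C$ to satisfy (2) there. This leaves successes of mass $L=c\rho(\alpha)\Lambda>0$. Place members of group 4 of mass $c\,\sigma(\alpha+\ell\beta_j)$ at each $\ell e_j$. This leaves failures of mass $c\Lambda$. Place both remainders at $0\in I\cap J$, where their ratio is $\rho(\alpha)=\rho_\theta(0)$. Then (2) holds everywhere. ∎

## E Proof of Corollary 1

Take $P$ from the proof of Theorem 1(b) with $K=\{b_1<\dots<b_k\}$, normalized to mass one. Let $\theta_i\in\Theta_I^*(P)$ have slope $b_i$. The exact reports are not concentrated at one point, so $y^*=\mathbf E[Y]$ lies in the interior of every $f_{\theta_i}(\mathcal X)$.

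Choose outcomes $y_l,y_u$ with $y_l<f_{\theta_i}<y_u$ on $\mathcal X$ for all $i$. In the binary model, take $0$ and $1$. Fix a compact outcome set that contains $y_l$, $y_u$, and the support of $Y$. Let $Q$ be the law under which $X$ is missing and $Y\in\{y_l,y_u\}$ has mean $y^*$. Put $P_\gamma=(1-\gamma)P+\gamma Q$.

*The gaps persist.* Fix $c_i\in(b_i,b_{i+1})$. Suppose that $P_n\to P$ in total variation and $(\alpha_n,c_i)\in\Theta_I^*(P_n)$. By (1), a subsequence of $\alpha_n$ converges. Lemma 1 then gives $c_i\in B(P)$, which is false. Hence all the $c_i$ are excluded on an open ball around $P$. Fix $\gamma>0$ such that $P_\gamma$ lies in this ball.

*The slopes $b_i$ persist.* Let $\|P'-P_\gamma\|\le\varepsilon$. Write $P'=P''+Q'$, where $Q'$ is the minimum of the measures $P'$ and $\gamma Q$. Then $\|Q'-\gamma Q\|\le\varepsilon$ and $\|P''-(1-\gamma)P\|\le2\varepsilon$.

Complete $P''$ with the conditional law of $X$ given $(Y,D)$ that rationalizes $\theta_i$ under $P$, using a version that is always carried by $D$. The resulting residual measure $\mathbf E[\{Y-f_{\theta_i}(X)\};X\in\cdot]$ has total variation $O(\varepsilon)$. Cancel its positive part with units of $Q'$ that have outcome $y_l$, and its negative part with units that have outcome $y_u$. This uses mass $O(\varepsilon)$.

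The remaining units of $Q'$ have mean $y^*+O(\varepsilon)$. For small $\varepsilon$, this mean equals $f_{\theta_i}(x)$ for some $x\in\mathcal X$, and we place them there. Thus, on a small ball around $P_\gamma$, the set $B(P')$ contains every $b_i$ and no $c_i$. ∎

## F Proof of Proposition 1

A completion with $M_1\le\rho_\theta M_0$ shows that $\theta$ is not too low, because $h_\theta(-v)\ge\int v\,d(\rho_\theta M_0-M_1)$. Likewise, a completion with $M_1\ge\rho_\theta M_0$ shows that it is not too high. By Lemma 2(a) and (2), $\theta\in\Theta_I^*(P)$ if and only if completions of both kinds exist. By symmetry, it suffices to show that the right sweep accepts exactly when one of the first kind exists.

Such a completion pairs all successes with some of the failures, at common locations $x$ and in the ratio $\rho_\theta(x)$. Since $\rho_\theta$ is nondecreasing, each pair can be moved to the right endpoint of the intersection of its two intervals without using more failures. Call a pairing of this form a *plan*. Plans are described by the paired masses, and they form a compact polytope. Every plan gives a completion of the first kind, and a sweep that accepts produces a plan.

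Conversely, suppose that a plan exists. Let type $0$ be the first type selected, with right endpoint $x$. Its possible partners are the opposite types whose intervals contain $x$, and all its pairs form at $x$. Number these partners $1,2,\dots$ in the order of the sweep. Choose a plan that lexicographically maximizes the masses that type $0$ shares with $1,2,\dots$.

Suppose that this plan first differs from the sweep at partner $j$. It then pairs less of types $0$ and $j$ than the sweep does. We can therefore take small portions of both types, in the ratio required at $x$, such that:

- the portion of type $0$ is unpaired, or is paired with a type $j'>j$;
- the portion of type $j$ is unpaired, or is paired with a type other than $0$ at some $x'\ge x$.

Pair these two portions with each other. If one of them was unpaired, it consisted of failures. Only failures are then released, so no repair is needed. If both were paired, the released portion of $j'$ has the same mass as the portion of $j$. The interval of $j'$ contains $x$ and ends no earlier than that of $j$, so it contains $x'$. The released portion can thus take the place of $j$ at $x'$.

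In both cases we obtain a lexicographically larger plan, a contradiction. Some plan therefore agrees with the first step of the sweep. That step does not reject, and the remaining types admit a plan. Induction on the number of types shows that the sweep accepts.

Each pairing exhausts a type, so there are at most $n$ pairings. Sorting the endpoints and keeping the available partners in priority queues gives the bound $O(n\log n)$. ∎
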